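# UNIFORM FINITE-SAMPLE RATES FOR SIMULATION OPTIMIZATION WITH CONDITIONAL VALUE-AT-RISK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We maximize a linear objective over long-only portfolios of $d$ assets, subject to a positive limit on the conditional value-at-risk (CVaR) at level $\beta\ge1/2$ and to linear constraints that allow the empty portfolio. We assume only that returns are integrable and that every nonzero portfolio has a positive CVaR, with relative asymptotic variance at most $M$. Put $\kappa=M+1/(1-\beta)$, and take $k$ of order $d\log(d\kappa)+\log(1/\delta)$. Once the number $n$ of independent samples exceeds a constant multiple of $\kappa k$, a trimmed tail average gives a relative optimality gap $O(\sqrt{Mk/n})$ for all such problems at once, with probability $1-\delta$. No method attains a better order when $d\ge3$ and $\kappa\ge80d^2$. The ordinary tail average can need exponentially many samples in $d$ for any comparable guarantee. For one problem fixed in advance, we remove the factor $\log(d\kappa)$.

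## 1 INTRODUCTION

A portfolio manager rarely solves just one optimization problem with a set of simulated scenarios. Forecasts are revised, risk limits are renegotiated and position limits are added, often after earlier solutions have been inspected. A useful error bound should cover all of these problems together. It should also hold at the available sample size, and for heavy-tailed returns.

Let $\xi\in\mathbb R^d$ be the vector of returns, and let $C(x)$ be the CVaR at level $\beta$ of the loss $-\xi^tx$. The problems have the form

$$v=\max\{c^tx:\ x\in X\cap X^0,\ C(x)\le b\},\tag{1}$$

where $X^0=\{x\in\mathbb R^d_+:\|x\|_1\le1\}$ and $X$ is a convex polytope.

Ghosh (2008) proposed measuring the difficulty of (1) by one scale-free constant $M$, the largest squared coefficient of variation of the CVaR estimator. His theorem asserts a relative gap of about $\Phi^{-1}(p)\sqrt{M/n}$ with probability $p$, for sufficiently large $n$, where $\Phi$ is the standard normal distribution function. The argument places the sampled feasible set between two multiples of the true one. It does not quantify how large $n$ must be, and it applies a confidence interval for one portfolio to all portfolios at once. Our lower bounds show that the dimension must enter any guarantee based on $M$.

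Other analyses use different information about the distribution. The bounds of Wang and Ahmed (2008) and of Guigues, Juditsky, and Nemirovski (2017) require light tails. Lelong, Maume-Deschamps, and Thevenot (2024) establish convergence and a rate under a CVaR constraint. Oliveira and Thompson (2017a, 2017b) allow heavy tails and stochastic constraints, with bounds that involve Lipschitz or Hölder moduli, their empirical versions, and regularity constants of the feasible set. Bartl and Mendelson (2022) obtain sub-Gaussian confidence for smooth objectives with a nondegenerate Hessian.

Three works on estimation are closest to ours. Bartl and Eckstein (2024) estimate the CVaR of a single loss with the accuracy suggested by the central limit theorem, assuming a locally Lipschitz quantile function. Mulumudi et al. (2026) give absolute error bounds over classes of nonnegative heavy-tailed losses, with complexity $d\log n$ and a moment bound on the entire loss. Oliveira and Resende (2023) control trimmed means uniformly, in terms of the expected supremum of the untrimmed empirical process.

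These results do not give a relative error of order $n^{-1/2}$ with a constant depending only on $(M,\beta,d)$. The constant $M$ constrains only the upper tail of each loss. It leaves gains, densities and Lipschitz constants unrestricted.

We prove that $M$ is nevertheless enough, provided that the CVaR is positive, $b>0$ and $0\in X$. Theorem 1 is a finite-sample bound for all problems at once. Theorem 2 removes its logarithm for a fixed problem. Theorem 3 shows that the second rate is optimal for $d\ge2$ when $M$ refers to the portfolios allowed by $X$. It also shows that the first rate is optimal when $d\ge3$ and $\kappa\ge80d^2$. In that range, solving all problems takes $\Theta(\log\kappa)$ times as many samples as solving one, at fixed confidence and small error.

Section 2 describes the estimator. Section 3 proves the main result, and Section 4 treats a fixed problem. Section 5 contains the lower bounds, and Section 6 lists what remains open.

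## 2 THE OPTIMIZATION PROBLEM

Let $\xi$ be integrable, let $\alpha=1-\beta\in(0,1/2]$, and write $Y(x)=-\xi^tx$. The value-at-risk and the excess loss are

$$V(x)=\inf\{y:P(Y(x)>y)\le\alpha\},\qquad Z(x)=(Y(x)-V(x))_+ .$$

Thus $P(Y>V)\le\alpha\le P(Y\ge V)$. Define

$$C(x)=V(x)+\frac{EZ(x)}{\alpha}=\min_t\Big\{t+\frac{E(Y(x)-t)_+}{\alpha}\Big\},\qquad \sigma^2(x)=\frac{\operatorname{Var}Z(x)}{\alpha^2}.\tag{2}$$

The function $C$ is convex and positively homogeneous (Rockafellar and Uryasev 2002). When the quantile function is continuous at $\beta$, a finite $\sigma^2(x)$ is the central limit variance of the ordinary tail average (see Bartl and Eckstein 2024, Theorem 1.1). We do not need that continuity.

We impose the following assumption on a cone $\mathcal K\subseteq\mathbb R^d_+$, with a constant $M>0$.

**Assumption 1** *Every nonzero $x\in\mathcal K$ satisfies $C(x)>0$ and $\sigma^2(x)\le MC^2(x)$.*

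For $\mathcal K=\mathbb R^d_+$, the least such $M$ is Ghosh's constant. It is finite whenever $\xi$ has finite variance and $C$ is positive on the simplex $\Theta=\{x\ge0:\|x\|_1=1\}$.

Put $\kappa=M+1/\alpha$ and $s=\alpha\sqrt{2M}$. Since $P(Z>0)\le\alpha$, we have $(EZ)^2\le\alpha EZ^2$, and hence $EZ^2\le2\operatorname{Var}Z$. Assumption 1 therefore gives

$$EZ^2(x)\le s^2C^2(x),\qquad EZ(x)\le\sqrt\alpha\,sC(x).\tag{3}$$

Call $(c,b,X)$ *admissible* if $b>0$, $0\in X$, and $c^tx>0$ for some $x\in X\cap X^0$. Then $v>0$. Some condition like $0\in X$ is needed, since otherwise an arbitrarily small error in $C$ can make (1) infeasible.

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, with losses $Y_i(x)$ and excesses $Z_i(x)$. Order the losses as $Y_{(1)}(x)\ge\dots\ge Y_{(n)}(x)$. For an integer $k\ge1$ with $N:=\alpha n\ge16k$, define

$$m=\big\lceil N-2\sqrt{Nk}\,\big\rceil,\qquad \hat C_j(x)=\frac1m\sum_{i=j+1}^{j+m}Y_{(i)}(x),\qquad \varepsilon=15\sqrt{\frac{Mk}{n}}.\tag{4}$$

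Our approximation to (1) is

$$v_n=\max\{c^tx:\ x\in X\cap X^0,\ \hat C_k(x)\le b\}.\tag{5}$$

The estimator $\hat C_k$ shortens the ordinary tail average at both ends. Dropping the $k$ largest losses protects against heavy tails. Stopping before rank $N$ keeps out losses below $V(x)$, about which Assumption 1 says nothing. Shifted levels are also used for chance constraints (Luedtke and Ahmed 2008).

For an index set $I$ with $|I|\le2k$, let $\hat C^I(x)$ be the mean of the $m$ largest $Y_i(x)$ with $i\notin I$. This function is convex in $x$ and does not increase when $I$ grows. Moreover, $\hat C^I\ge\hat C_{2k}$ and $\hat C_k=\min_{|I|\le k}\hat C^I$.

Throughout, $\delta\in(0,1)$, and $K$ denotes an absolute constant that may change from line to line.

## 3 OPTIMALITY GAP

Our main result controls every portfolio on a single event. The problem data may therefore be chosen after the sample has been seen.

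**Theorem 1** *There is an absolute constant $K_0$ with the following property. Suppose that Assumption 1 holds on $\mathbb R^d_+$, that*

$$k\ge K_0\big(d\log(d\kappa)+\log(1/\delta)\big),$$

*and that $\alpha n\ge16k$. Then, with probability at least $1-\delta$,*

$$(1-\varepsilon)C(x)\le\hat C_k(x)\le(1+\varepsilon)C(x)\qquad\text{for all }x\in\mathbb R^d_+ .\tag{6}$$

*If $\varepsilon<1$, then on this event the following hold for every admissible $(c,b,X)$:*

*a) $v/(1+\varepsilon)\le v_n\le v/(1-\varepsilon)$.*

*b) For every solution $x_n^*$ of (5), the portfolio $(1-\varepsilon)x_n^*$ is feasible for (1) and has value at least $(1-2\varepsilon)v$.*

We first reduce (6) to statements about bounded functions. We then divide the orthant into cones on which the normalized excesses have a common envelope. The number of cones does not depend on $n$, which is why no $\log n$ appears.

The reduction compares trimming with truncation, as do Lugosi and Mendelson (2021) and Oliveira and Resende (2023).

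**Lemma 1** *Fix $x$ satisfying (3), a number $a\ge C(x)>0$, and $T=2sa\sqrt{n/k}$.*

*a) If $|I|\le k$ and $\sum_{i\notin I}Z_i\le nEZ+3sa\sqrt{nk}$, then $\hat C^I(x)\le C(x)+\varepsilon a$.*

*b) We have $\hat C_{2k}(x)\ge C(x)-\varepsilon a$ whenever*

$$\#\{i:Y_i>V\}\le N+\sqrt{Nk},\qquad \#\{i:Y_i\ge V\}\ge N-\sqrt{Nk},\tag{7}$$

$$\Big|\sum_i(Z_i\wedge T)-nE(Z\wedge T)\Big|\le sa\sqrt{nk}.\tag{8}$$

**Proof:** Let $\Delta=sa\sqrt{nk}/N=a\sqrt{2Mk/n}$. Then $10\Delta\le\varepsilon a$, and (3) gives $(EZ/\alpha)\sqrt{k/N}\le\Delta$.

Since $N\ge16k$, we have $N/m\le1+4\sqrt{k/N}\le2$. Part a) follows from

$$\hat C^I\le V+\frac1m\sum_{i\notin I}Z_i\le V+\frac Nm\Big(\frac{EZ}\alpha+3\Delta\Big)\le C+10\Delta .$$

For b), use (8), the bound $(z-T)_+\le z^2/(4T)$, and $2kT=4sa\sqrt{nk}$ to obtain

$$\sum_{i>2k}Z_{(i)}\ge\sum_i(Z_i\wedge T)-2kT\ge nEZ-6sa\sqrt{nk}.$$

Because $m+2k\le\lceil N-\sqrt{Nk}\rceil$, condition (7) gives $Y_{(m+2k)}\ge V$. So $\hat C_{2k}-V$ is the mean of the $m$ largest terms of the sum on the left. That sum has at most $N+\sqrt{Nk}$ nonzero terms, and $m\le N+\sqrt{Nk}$. Hence

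$$\hat C_{2k}-V\ge\frac{nEZ-6sa\sqrt{nk}}{N+\sqrt{Nk}}\ge\frac{EZ}\alpha\Big(1-\sqrt{\frac kN}\Big)-6\Delta\ge\frac{EZ}\alpha-7\Delta.\qquad\square$$

We use two standard facts. Write $P_n$ for the empirical measure.

**(F1)** (Li, Long, and Srinivasan 2001.) Let $p,\eta,\delta\in(0,1/2]$ and $n\ge K(d\log(1/p)+\log(1/\delta))/(p\eta^2)$. With probability at least $1-\delta$, every open or closed half-space $A\subseteq\mathbb R^d$ satisfies $|P_n(A)-P(A)|\le\eta\max\{P(A),p\}$.

**(F2)** Let $\mathcal F$ be a family of affine functions on $\mathbb R^d$, each clipped to $[0,T]$. Suppose that $f\le F$ and $Ef^2\le s^2$ for all $f\in\mathcal F$, and that $EF^2\le A^2s^2$ with $A\ge2$. For $u>0$, with probability at least $1-e^{-u}$,

$$\sup_{f\in\mathcal F}\Big|\sum_if(\xi_i)-nEf\Big|\le K\big(s\sqrt{nw}+Tw\big),\qquad w=d\log A+u .$$

Such a family is pointwise measurable and is a VC-subgraph class of index $O(d)$, so it has uniform polynomial covering numbers (van der Vaart and Wellner 1996, Section 2.6). Fact (F2) is then Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014), with envelope $F\wedge T$, combined with the concentration inequality of Bousquet (2002).

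The next lemma is the main step. Its device of triangulating an arrangement built from a sample comes from computational geometry (Clarkson 1987).

**Lemma 2** *Let Assumption 1 hold on $\mathbb R^d_+$. The set $\{x\ge0:C(x)=1\}$ is a union of at most $(d\kappa)^{Kd}$ nonrandom pieces. For each piece there is a function $F$ of $\xi$ such that $Z(x)\le F$ throughout the piece and $(EF^2)^{1/2}\le20\kappa\sqrt d\,s$.*

**Proof:** Put $p=1/(8\kappa)$. We claim that every nonzero $x\ge0$ satisfies

$$P\big(Y\ge\max\{V,C/2\}\big)\ge p,\qquad P\big(Y>V+6\sqrt\kappa\,sC\big)\le\frac1{36\kappa}<\frac p4 .$$

The second bound is Markov's inequality applied to $Z^2$. If $V\ge C/2$, the first probability is at least $\alpha\ge p$. Otherwise, taking $t=C/2$ in (2) gives

$$\alpha C/2\le E\big[Z\,1\{Y>C/2\}\big]\le sC\sqrt{P(Y>C/2)},$$

so the probability is at least $1/(8M)\ge p$.

Apply (F1) to $-\xi$ with $\eta=1/4$ and $\delta=1/2$. It yields fixed vectors $w_1,\dots,w_L$, with $L\le Kd\kappa^2$, such that for every nonzero $x\ge0$:

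- at least $3pL/4$ of the numbers $w_j^tx$ are at least $\max\{V,C/2\}$;
- fewer than $pL/2$ of them exceed $V+6\sqrt\kappa\,sC$.

Let $\ell(x)$ be the $\lceil pL/2\rceil$-th largest of these numbers. Then

$$\max\{V(x),C(x)/2\}\le\ell(x)\le V(x)+6\sqrt\kappa\,sC(x).\tag{9}$$

The hyperplanes $(w_i-w_j)^tx=0$ cut $\Theta$ into at most $(L^2+1)^{d-1}$ closed polytopes, and $\ell$ is linear on each. Every face of such a polytope has at most $L^2+d$ facets. Its barycentric subdivision therefore has at most $(L^2+d)^{d-1}$ simplices. The cones over all these simplices define the pieces, and there are at most $(d\kappa)^{Kd}$ of them.

Fix one cone, and scale its generators $x_1,\dots,x_d$ so that $C(x_j)=1$. Let $x=\sum_j\lambda_jx_j$, with $\lambda_j\ge0$ and $C(x)=1$. By (9), $V\le C$ and $s\le\sqrt\kappa$,

$$\tfrac12\sum_j\lambda_j\le\sum_j\lambda_j\ell(x_j)=\ell(x)\le7\kappa .$$

Using (9) again,

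$$Y(x)-V(x)=\sum_j\lambda_j\big(Y(x_j)-\ell(x_j)\big)+\ell(x)-V(x)\le14\kappa\max_jZ(x_j)+6\sqrt\kappa\,s=:F .$$

Finally, $E\max_jZ^2(x_j)\le ds^2$ by (3). $\square$

**Proof of Theorem 1:** By homogeneity it suffices to prove (6) when $C(x)=1$. Take $a=1$ and $T=2s\sqrt{n/k}$. Fact (F1), with $p=\alpha$ and $\eta=\sqrt{k/N}$, gives (7) for all these $x$ with probability at least $1-\delta/2$.

On each piece from Lemma 2, consider the functions

$$f_x=Z(x)\wedge T,\qquad g_x=(2Z(x)-T)_+\wedge T .$$

Both are clipped affine functions of $\xi$, and $g_x\le f_x\le F$. Apply (F2) with $A=20\kappa\sqrt d$ and $u=Kd\log(d\kappa)+\log(2/\delta)$, and take a union bound over the pieces. With probability at least $1-\delta/2$, the sample sums of all these functions differ from their means by at most

$$Ks\sqrt{nk}\,\big(\sqrt{w/k}+2w/k\big)\le s\sqrt{nk}=kT/2,$$

provided that $K_0$ is large enough. In particular (8) holds, so Lemma 1b gives $\hat C_k(x)\ge\hat C_{2k}(x)\ge1-\varepsilon$.

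Let $I=\{i:Z_i(x)>T\}$. Since $g_x\le Z^2(x)/T$, we have $nEg_x\le kT/4$. Therefore $T|I|\le\sum_ig_x(\xi_i)\le3kT/4$, and $|I|\le k$. Also,

$$\sum_{i\notin I}Z_i(x)\le\sum_if_x(\xi_i)\le nEZ(x)+s\sqrt{nk}.$$

Lemma 1a gives $\hat C_k(x)\le\hat C^I(x)\le1+\varepsilon$. This proves (6).

The set $X\cap X^0$ is convex and contains $0$. So if $x^*$ solves (1), then $x^*/(1+\varepsilon)$ is feasible for (5), by (6). Likewise $(1-\varepsilon)x_n^*$ is feasible for (1). Parts a) and b) follow. $\square$

**Remark 1** The partition is used only in the proof. Choosing $k$ and $\varepsilon$ requires nothing about the distribution except an upper bound $M$.

## 4 A PROBLEM FIXED IN ADVANCE

For one problem, the same estimator can be used with a smaller $k$. Let $\mathcal K_X$ be the cone generated by $X\cap X^0$.

**Theorem 2** *Fix an admissible $(c,b,X)$, and let Assumption 1 hold on $\mathcal K_X$. Suppose that $k\ge30d+5\log(1/\delta)$, $\alpha n\ge16k$ and $\varepsilon\le1/25$. Draw $\tilde x$ uniformly from the feasible points of (5) that have objective value $v_n/(1+10\varepsilon)$. With probability at least $1-\delta$:*

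*a) $v/(1+3\varepsilon)\le v_n\le v/(1-5\varepsilon)$.*

*b) The portfolio $(1-\varepsilon)\tilde x$ is feasible for (1) and has value at least $(1-16\varepsilon)v$.*

We now allow the risk of some portfolios to be underestimated, and show that they occupy too little volume to matter. Replacing a union bound by a local volume comparison is familiar from PAC-Bayesian localization (Catoni 2007).

Scale $c$ so that $v=1$. Let $H=\{x\in\mathcal K_X:c^tx=1\}$ and $d'=\dim H\le d-1$. Volumes are $d'$-dimensional, with counting measure if $d'=0$. The gauge $\gamma(x)=\inf\{\lambda>0:x/\lambda\in X\cap X^0\}$ is convex and continuous on $\mathcal K_X$, and $\gamma(x)\ge\|x\|_1$. On $H$, put

$$G=\max\{\gamma,C/b\},\qquad \hat G=\max\{\gamma,\hat C_k/b\},\qquad \hat G^I=\max\{\gamma,\hat C^I/b\}.$$

Homogeneity gives $\min G=1$ and $\min\hat G=1/v_n$. Define the following sets, the first three being subsets of $H$:

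$$S_0=\{G\le1+\varepsilon\},\quad S=\{G\le1+17\varepsilon\},\quad B=\{\hat C_{2k}<(1-\varepsilon)C\},\quad R=S+S-S .$$

The sets $S_0$ and $S$ are compact and convex, with positive volume. Shrinking $S$ by the factor $17$ about a minimizer of $G$ maps it into $S_0$. Also, $R$ lies in a translate of $2(S-S)$, and $\operatorname{vol}(S-S)\le4^{d'}\operatorname{vol}S$ (Rogers and Shephard 1957). Thus

$$\operatorname{vol}R\le136^{d'}\operatorname{vol}S_0 .\tag{10}$$

**Lemma 3** *Let $|I_0|\le k$ and $U=\{x\in S_0:\hat G^{I_0}(x)\le1+3\varepsilon\}$. Suppose that $\operatorname{vol}(B\cap R)<2^{-d'}\operatorname{vol}U$. Then every $y\in H$ with $\hat G(y)\le1+15\varepsilon$ lies in $R$ and has $\hat G(y)\ge1-5\varepsilon$.*

**Proof:** Let $I$ consist of $I_0$ and the indices of the $k$ largest losses at $y$. For $t\in[0,1/2]$, put $U_t=(1-t)U+ty$ and $\varphi(t)=\min_{U_t}G$. The function $\varphi$ is continuous, and $\varphi(0)\le1+\varepsilon$.

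Suppose that $\varphi(t)\le1+17\varepsilon$. Then $U_t$ meets $S$. Since $U_t-U_t\subseteq S-S$, it follows that $U_t\subseteq R$. As $\operatorname{vol}U_t\ge2^{-d'}\operatorname{vol}U$, some $z\in U_t$ lies outside $B$. Convexity of $\hat G^I$ now gives

$$(1-\varepsilon)\varphi(t)\le(1-\varepsilon)G(z)\le\hat G^I(z)\le(1-t)(1+3\varepsilon)+t\hat G(y).\tag{11}$$

The right side is at most $1+15\varepsilon$, so $\varphi(t)<1+17\varepsilon$.

Hence $\varphi$ never takes the value $1+17\varepsilon$, and it stays below that value on $[0,1/2]$. At $t=1/2$ we obtain $y\in2S-U\subseteq R$. Inequality (11), together with $\varphi\ge1$, gives $\hat G(y)\ge1-5\varepsilon$. $\square$

**Proof of Theorem 2:** We use Bernstein's inequality in a separable Hilbert space (Pinelis 1994, Theorem 3.4). For independent centered vectors of norm at most $\Lambda$ and total second moment at most $\Sigma$, it bounds the probability that their sum has norm above $u$ by $2\exp\{-u^2/(2\Sigma+2\Lambda u/3)\}$. Consequently, if $W_i$ are i.i.d. with $E\|W_i\|^2\le\rho^2$ and $\|W_i\|\le2\rho\sqrt{n/k}$, then

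$$P\Big(\Big\|\sum_iW_i-nEW_1\Big\|>\rho\sqrt{nk}\Big)\le2e^{-k/5}.\tag{12}$$

*The set $U$ is large.* Let $\nu$ be the uniform law on $S_0$, and put $a=b(1+\varepsilon)$ and $T=2sa\sqrt{n/k}$. Regard $Z_i(\cdot)$ as a vector in $L^2(\nu)$, so that $E\|Z_i\|^2\le s^2a^2$. Let $I_0=\{i:\|Z_i\|>T\}$.

Apply (12) with $\rho=sa$ to $T\,1\{i\in I_0\}$ and to $Z_i1\{i\notin I_0\}$. We have $E|I_0|\le k/4$, and the truncation shifts the mean of the second sum by at most $ns^2a^2/T=sa\sqrt{nk}/2$ in norm. So, except with probability $4e^{-k/5}$,

$$|I_0|\le k,\qquad \Big\|\sum_{i\notin I_0}Z_i-nEZ\Big\|\le\tfrac32sa\sqrt{nk}.$$

By Chebyshev's inequality under $\nu$, Lemma 1a applies on a set of measure at least $3/4$. There $\hat C^{I_0}\le b(1+\varepsilon)^2\le b(1+3\varepsilon)$. Hence $\operatorname{vol}U\ge\frac34\operatorname{vol}S_0$.

*The set $B\cap R$ is small.* Fix $x\in H$ and now take $a=C(x)$. By (12), each of the three inequalities in (7) and (8) fails with probability at most $2e^{-k/5}$. For the second count in (7), we use that it dominates a binomial$(n,\alpha)$ variable. Lemma 1b, Fubini's theorem and (10) give

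$$E\operatorname{vol}(B\cap R)\le6\cdot136^{d'}e^{-k/5}\operatorname{vol}S_0 .\tag{13}$$

By Markov's inequality, the hypothesis of Lemma 3 holds outside a further event of probability $8\cdot272^{d'}e^{-k/5}$.

*Conclusion.* Lemma 3 and $\hat G\le\hat G^{I_0}$ give $1-5\varepsilon\le\min\hat G\le1+3\varepsilon$, which is a). Since $\varepsilon\le1/25$, the number $\tau=(1+10\varepsilon)/v_n$ lies in $[1+3\varepsilon,1+15\varepsilon]$. Hence $U\subseteq\{\hat G\le\tau\}\subseteq R$.

The point $\tau\tilde x$ is uniform on $\{\hat G\le\tau\}$. By (13), the probability that the preceding events hold and $\tau\tilde x\in B$ is at most $8\cdot136^{d'}e^{-k/5}$. If $\tau\tilde x\notin B$, then $(1-\varepsilon)C(\tilde x)\le\hat C_k(\tilde x)\le b$. So $(1-\varepsilon)\tilde x$ is feasible, with value $(1-\varepsilon)/\tau\ge1-16\varepsilon$.

The failure probabilities add up to at most $20\cdot272^{d-1}e^{-k/5}\le\delta$. $\square$

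**Remark 2** With $\hat C_0$ in place of $\hat C_k$, problem (5) is the Rockafellar–Uryasev linear program at level $1-m/n$. Theorem 2 then holds with probability at least $1-\delta-1/k$. Take $I=I_0=\emptyset$ in the proofs, and bound $\|\sum_iZ_i-nEZ\|$ by Chebyshev's inequality.

## 5 LOWER BOUNDS

The following bounds apply to every estimator based on $n$ independent samples, including randomized estimators that know $M$.

**Theorem 3** *There is an absolute constant $c_0>0$ such that the following hold for $M>0$, $\alpha\le1/2$ and $\delta\le1/8$.*

*a) Let $d\ge2$, $k_1=d+\log(1/\delta)$ and $n\ge3\kappa k_1$. There is an admissible problem such that every estimator $\tilde v$ satisfies*

$$P\Big(|\tilde v/v-1|\ge c_0\sqrt{Mk_1/n}\Big)\ge\delta$$

*under some law obeying Assumption 1 on $\mathcal K_X$. If $M\ge64/\alpha$, this law obeys the assumption on $\mathbb R^d_+$.*

*b) Let $d\ge3$, $\kappa\ge80d$, $k_2=d\log(\kappa/d)+\log(1/\delta)$ and $n\ge3\kappa k_2$. Every estimator $\tilde C$ satisfies*

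$$P\Big(\sup_{x\ge0,\ x\ne0}|\tilde C(x)/C(x)-1|\ge c_0\sqrt{Mk_2/n}\Big)\ge\delta$$

*under some law obeying Assumption 1 on $\mathbb R^d_+$.*

Part a) also limits methods that return a feasible, nearly optimal portfolio, because its objective value estimates $v$. Part b) also limits the simultaneous estimation of optimal values. Indeed, the laws below have $C\ge1$ on $\Theta$, so for $x\in\Theta$ the problem with $c=\mathbf 1$, $b=1$ and $X=[0,x]$ has value $1/C(x)$. When $\kappa\ge80d^2$ we have $\log(d\kappa)\le3\log(\kappa/d)$, and b) matches Theorem 1.

**Proof:** Each law has $Y(x)=\|x\|_1+D(x)$ on $\mathbb R^d_+$, where $D$ is a random linear form. We let the estimator see which of the listed outcomes occurred, which can only help it. Put

$$q=\frac1{4\kappa},\qquad h=\frac\alpha{32}\sqrt{\frac Mq},\qquad \mu=\frac{hq}{2\alpha}=\frac{\sqrt{Mq}}{64}.$$

The laws $P_\theta$ depend on a parameter $\eta$, and $P_0$ denotes the law with $\eta=0$. The conditions on $n$ ensure that every choice of $\eta$ below is at most $1/2$. Each construction forces a relative error of at least

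$$\mu\eta/10=\sqrt{Mq\eta^2}/640 .\tag{14}$$

*The laws for a).* For $1\le r\le d/2$, label $2r$ coordinates as $x_{i,e}$, with $i\le r$ and $e=\pm1$. Let $u_i=x_{i,1}+x_{i,-1}$, with average $\bar u$. With independent random signs $\zeta_i$, define

$$Q(x)=\sqrt r\sum_i\zeta_i(u_i-\bar u),\qquad \rho^2=r\sum_i(u_i-\bar u)^2 .$$

Then $EQ_+^2=\rho^2/2$, and Khintchine's inequality gives $EQ_+\ge\rho/4$.

For $\theta\in\{\pm1\}^r$, let $D(x)=hr\,x_{i,e}$ with probability $q(1-\eta e\theta_i)/(2r)$ for each $(i,e)$. Let $D=Q$ with probability $\alpha/4$, and $D=0$ otherwise. Then $V(x)=\|x\|_1$ and $C(x)\ge\|x\|_1+\rho/16$. Since $r\sum x_{i,e}^2\le\|x\|_1^2+\rho^2$,

$$\sigma^2(x)\le\frac M{1024}\big(\|x\|_1^2+\rho^2\big)+\frac{\rho^2}{8\alpha}.$$

So Assumption 1 holds wherever $\rho=0$. It holds on all of $\mathbb R^d_+$ if $r=1$ or $M\ge64/\alpha$.

For $\tau\in\{\pm1\}^r$, let $x^\tau$ place weight $1/r$ on each coordinate $(i,\tau_i)$. Given a list $\mathcal T$ of sign vectors, let $X$ be the convex hull of $0$ and the $x^\tau$ with $\tau\in\mathcal T$. Take $c=\mathbf 1$ and $b=1$. On $\mathcal K_X$ we have $\rho=0$ and $C$ is linear, so

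$$1/v=1+\mu-\mu\eta\max_{\tau\in\mathcal T}\theta^t\tau/r .$$

Call $\theta$ *near* if $\theta\in\mathcal T$, and *far* if $\max_{\mathcal T}\theta^t\tau\le r/2$. Near and far values of $v$ differ by a factor of at least $1+\mu\eta/4$. A relative error below (14) therefore tells the two cases apart.

*The confidence term.* Take $r=1$, $\mathcal T=\{1\}$ and $nq\eta^2=\frac16\log(1/\delta)$. Any test gives one of its two answers with $P_0^n$-probability at least $1/2$. Choose the $\theta$ for which that answer is wrong. Since $\chi^2(P_0\|P_\theta)\le2q\eta^2$, the Cauchy–Schwarz inequality shows that the error probability is at least $\frac14e^{-2nq\eta^2}=\frac14\delta^{1/3}\ge\delta$. Here $1/v=C(x^1)$, so this gives the $\log(1/\delta)$ term in both parts.

*The dimension term in a).* We may assume that $r=\lfloor d/2\rfloor\ge64$, since the confidence term covers smaller $d$. Take $nq\eta^2=r/32$. The likelihood ratios $dP_\theta^n/dP_0^n$ have second moment $(1+q\eta^2)^n\le e^{r/32}$.

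As in the random coding argument of Wyner (1975), let $\mathcal T$ consist of $\lceil e^{r/16}\rceil$ independent uniform sign vectors. The average likelihood ratio over $\mathcal T$ differs from the average over all $\theta$ by at most $e^{-r/32}$ in expected squared $L^2(P_0^n)$ norm. For some $\mathcal T$, the two mixtures are thus within total variation distance $\frac12e^{-r/64}<0.19$.

By Hoeffding's inequality, a uniform $\theta$ fails to be far with probability at most $\lceil e^{r/16}\rceil e^{-r/8}<0.04$. So every test errs with probability at least $1/4$ for some near or far $\theta$. Choosing the construction with the larger error (14) proves a).

*The laws for b).* Let $r=\lfloor(d-1)/2\rfloor$ and $J=\lfloor\kappa/(10r)\rfloor$. Then $r\ge d/4$, $J\ge16$ and $\sqrt{\kappa/d}\le J\le\kappa/d$. Label $2r+1$ coordinates as $x_0,y_i,z_i$. For $i\le r$ and $j\le J$, put

$$\psi_{ij}(x)=rJ^2(2jy_i-z_i)-j^2x_0,\qquad \psi^*=\max\{0,\max_{i,j}\psi_{ij}\}.$$

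For $\theta\in\{1,\dots,J\}^r$, each pair $(i,j)$ contributes two outcomes:

- $D=h\psi_{ij}$, with probability $\pi:=4/\kappa$;
- $D=h(x_0+\psi_{ij})$, with probability $(q/r)(1+\eta1\{j=\theta_i\})$.

Their total probability is at most $0.45$, and $D=0$ otherwise. Thus $C\ge V\ge\|x\|_1$. We check the variance condition in two cases.

If $\pi>\alpha$, then $V\ge\|x\|_1+h\psi^*$. Hence $Z\le hx_0$, and $Z>0$ only at outcomes of the second kind with $\psi_{ij}>\psi^*-x_0$. The sequence $j\mapsto\psi_{ij}$ has second difference $-2x_0$, so at most two values of $j$ qualify for each $i$. Therefore $\sigma^2\le4qh^2x_0^2/\alpha^2\le MC^2$.

If $\pi\le\alpha$, then $M\ge3\kappa/4$, which implies $\max\{h,\alpha/\pi\}\le\alpha M$. From $EZ\ge\pi(\|x\|_1+h\psi^*-V)$ we get $C\ge\|x\|_1+(\pi/\alpha)h\psi^*$. Hence $Z\le h(x_0+\psi^*)\le\alpha MC$. Together with $EZ\le\alpha C$, this gives $\sigma^2\le MC^2$.

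*The dimension term in b).* For $\tau\in\{1,\dots,J\}^r$, define $x^\tau$ by $x_0=1$, $y_i=\tau_i/(rJ^2)$ and $z_i=\tau_i^2/(rJ^2)$, with any remaining coordinate zero. Then $\|x^\tau\|_1\le3$ and $\psi_{ij}(x^\tau)=-(j-\tau_i)^2$. If $A(\theta,\tau)$ is the fraction of positions where $\theta$ and $\tau$ agree, then

$$C(x^\tau)=\|x^\tau\|_1+2\mu\big(1+\eta A(\theta,\tau)\big)\le4 .$$

A uniform relative error below (14) determines every $A(\theta,\tau)$ to within $1/5$. Maximizing the estimates then yields $\hat\tau$ with $A(\theta,\hat\tau)>1/2$.

Let $\theta$ be uniform and $nq\eta^2=(r/16)\log J$. For data drawn from $P_0^n$, the event $A(\theta,\hat\tau)>1/2$ has probability at most $2^rJ^{-r/2}\le J^{-r/4}$. We have $\chi^2(P_\theta\|P_0)\le2q\eta^2$. So for data drawn from $P_\theta^n$, the Cauchy–Schwarz inequality bounds its probability by

$$\big(J^{-r/4}e^{2nq\eta^2}\big)^{1/2}=J^{-r/16}<7/8 .$$

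Together with the confidence term, this proves b). $\square$

Finally, Theorem 1 fails badly for the ordinary tail average, even when $\alpha M$ is an absolute constant.

**Proposition 1** *Suppose that $8\le\alpha n\le2^{(d-9)/4}$. There is a law obeying Assumption 1 on $\mathbb R^d_+$ with $M=288/\alpha$ under which, with probability at least $1/2$, the mean of the $\lceil\alpha n\rceil$ largest losses exceeds $2C(x)$ for some $x\in\Theta$.*

**Proof:** Use the notation from the proof of Theorem 3a, with $r=\lfloor d/2\rfloor$. Put $g=2^{r/2}$ and $\rho'=g\sqrt r\rho$. With probability $\alpha/4$, choose a uniform sign vector $\tau$ and let

$$D(x)=gr\Big(\bar u-4\sum_ix_{i,-\tau_i}\Big).$$

With probability $\alpha/4$ let $D=g\sqrt rQ$, and otherwise let $D=0$. Then $V=\|x\|_1$ and $C\ge\|x\|_1+\rho'/16$.

The first form is at most $gr\bar u\le g\|x\|_1$. If every $u_i\ge\bar u/2$, it can be positive only when $x_{i,-\tau_i}<u_i/2$ for all $i$, and this determines $\tau$. If some $u_i<\bar u/2$, then $gr\bar u\le2\rho'$. In either case,

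$$EZ^2\le\alpha\big(\tfrac14\|x\|_1^2+\tfrac98\rho'^2\big)\le288\alpha C^2,$$

which verifies the assumption.

With probability at least $1-e^{-2}-1/4>1/2$, the first form occurs at least once and at most $n/2$ times. Let $\tau$ be one of its observed sign vectors. At $x^\tau$, one loss equals $1+g$, and at least $\lceil\alpha n\rceil$ losses equal $1$. The tail average is therefore at least $1+g/\lceil\alpha n\rceil\ge3$. But $C(x^\tau)=1+g2^{-r}/4\le5/4$. $\square$

## 6 FUTURE DIRECTIONS

The simultaneous rate is not determined exactly when $d$ is large compared with $\kappa$. For $M\ge64/\alpha$, Theorems 1 and 3 leave a gap of at most $O(\sqrt{\log d})$ in the error. Replacing the triangulation in Lemma 2 by a more economical cover might narrow it.

Computation is a second open issue. Problem (5) is generally nonconvex, and we give no polynomial-time algorithm for it. The linear program in Remark 2 attains the fixed-problem rate with failure probability $O(1/d)$. It would be useful to have an efficient method with the guarantee of Theorem 1, and with smaller numerical constants than those obtained here.
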